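\documentclass[10pt,final,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Norm Bound for Two-Impulse Clohessy-Wiltshire Transfers Shorter Than Half an Orbit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Shakouri's bound on the distance between a chaser and a target spacecraft during a two-impulse Clohessy-Wiltshire transfer lasting less than half an orbit. The original argument rests on spectral properties of a time-dependent $6\times6$ matrix. Here, completing a square shows that the distance obeys a scalar differential inequality, and the second derivative test places it below a sinusoid. The bound, with the same constant, then follows from the Cauchy-Schwarz inequality. That constant is shown to be the best possible in three dimensions. The argument also covers unperturbed nonlinear Keplerian motion, provided that the mean motion and the half-orbit limit refer to a circular orbit whose radius neither spacecraft goes below. A formation keeping example illustrates the results.
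\end{abstract}

\section{Introduction}
\label{sec:I}

\IEEEPARstart{A}{n} impulsive maneuver fixes the position of a Chaser Spacecraft (CS) relative to a Target Spacecraft (TS) at a few instants, and the CS coasts in between. Path constraints must hold during the coast as well. It is therefore useful to bound the whole arc in terms of its endpoints and its duration. Near a circular orbit, the usual model for such an arc is the Clohessy-Wiltshire (CW) system \cite{cw}.

Constrained relative motion has been approached in several ways. Frey et al. planned maneuvers around exclusion zones using natural motion trajectories and invariance \cite{frey}. Shimane et al. imposed separation limits in the optimization of formations on libration point orbits \cite{shimane}. Takubo and D'Amico derived a closed-form lower bound on the separation in eccentric formations \cite{takubo}.

A closed-form upper bound was given by Shakouri \cite[Theorem~2]{shakouri}, who identifies it as the primary contribution of that paper. It confines every CW arc shorter than half an orbit to an explicit sphere about the TS. The proof writes the squared distance as a quadratic form in the two endpoints, and applies the Rayleigh-Ritz and Gerschgorin theorems to the $6\times6$ matrix of that form. The behavior of the eigenvalues over time is taken from a list of spectral facts \cite[Facts~1 and~2]{shakouri}, which are reported as analytically or numerically evaluated and are not derived. We know of no other proof in the literature.

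In this paper the same theorem is proved in full (Theorem~\ref{th1}) without solving the CW equations and without any eigenvalues. With time measured in radians of the TS's orbit, the distance $\rho$ satisfies $\rho''+\rho\geq0$ wherever it is positive (Lemma~\ref{lem1}). Over less than half an orbit, such a function lies below the sinusoid with the same end values (Lemma~\ref{lem2}). Only this sinusoid then needs to be estimated. No result of \cite{shakouri} is used, and the other theorems of that paper are not treated.

The comparison technique is classical. Passing from a vector equation to a Sturm-type inequality for the norm is the way Jacobi fields are estimated under an upper curvature bound, as in Karcher's treatment \cite{karcher} of Rauch's comparison theorem \cite{rauch}. Lemma~\ref{lem2} is a form of the generalized maximum principle found in Protter and Weinberger \cite[Ch.~1]{pw}, and its conclusion is known as trigonometric convexity \cite{levin}. It is proved below for completeness. What is added here is the observation that these ideas apply to the spacecraft distance and give exactly the constant of \cite{shakouri}.

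Section~\ref{sec:II} fixes the notation and the model. Section~\ref{subsec:III-A} contains the entire proof, and Section~\ref{subsec:III-B} gives two by-products. Section~\ref{sec:IV} presents an example and a discussion, and Section~\ref{sec:V} concludes.

\section{Preliminaries}
\label{sec:II}

\subsection{Notation}

The Euclidean norm is written $\|\cdot\|$ and the transpose $(\cdot)^T$. The $i$th impulse occurs at time $t_i$ and relative position $r_i\in\mathbb{R}^3$, and $\Delta t_{i+1,i}=t_{i+1}-t_i$. The mean motion of the TS is $\kappa=\sqrt{\mu/\alpha_{TS}^3}$, where $\mu$ is the gravitational parameter and $\alpha_{TS}$ is the orbital radius.

\subsection{System Model and Essentials}

Let $r=[x\ \ y\ \ z]^T$ be the position of the CS along the radial, along-track, and cross-track axes of the TS. The setting is that of \cite{shakouri}.

\begin{assumption}
\label{ass1}
The TS follows an unperturbed circular orbit and the relative motion is linearized about it. That is, $r$ solves the CW equations between impulses.
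\end{assumption}

\begin{assumption}
\label{ass2}
Consecutive impulses are less than half an orbit apart: $0<\Delta t_{i+1,i}<\pi/\kappa$.
\end{assumption}

On the arc from $t_i$ to $t_{i+1}$, introduce the scaled time and the scaled duration
\begin{equation}
\label{eq:scale}
\theta=\kappa(t-t_i)\in[0,\tau],\qquad \tau=\kappa\Delta t_{i+1,i}\in(0,\pi).
\end{equation}
With primes denoting $d/d\theta$, the CW equations read
\begin{equation}
\label{eq:cw}
x''=3x+2y',\qquad y''=-2x',\qquad z''=-z.
\end{equation}

\section{Main Results}
\label{sec:III}

\subsection{Trajectory Boundedness}
\label{subsec:III-A}

Two lemmas precede the theorem. The estimate uses the dynamics only through the first.

\begin{lemma}
\label{lem1}
If $r$ solves \eqref{eq:cw}, then $\rho=\|r\|$ satisfies $\rho''+\rho\geq0$ wherever $\rho>0$.
\end{lemma}
\begin{IEEEproof}
The function $\rho$ is smooth where it is positive. Let $w=[x'-y\ \ \ y'+x\ \ \ z']^T$, which is the relative velocity seen by a nonrotating observer. Since
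\[
\rho\rho'=r^Tr'=r^Tw,
\]
we have $|\rho'|\leq\|w\|$. Differentiating $\rho\rho'=r^Tr'$, inserting \eqref{eq:cw}, and completing the square gives
\begin{equation}
\label{eq:key}
\begin{split}
\rho\rho''+(\rho')^2&=\|r'\|^2+2xy'-2yx'+3x^2-z^2\\
&=\|w\|^2+3x^2-\rho^2.
\end{split}
\end{equation}
Hence $\rho(\rho''+\rho)=\|w\|^2-(\rho')^2+3x^2\geq0$.
\end{IEEEproof}

\begin{lemma}[Comparison]
\label{lem2}
Let $0<\tau<\pi$ and let $\rho:[0,\tau]\to[0,\infty)$ be continuous. Suppose that $\rho$ is twice differentiable with $\rho''+\rho\geq0$ at every interior point where $\rho>0$. Then, on $[0,\tau]$,
\begin{equation}
\label{eq:eta}
\rho(\theta)\leq\eta(\theta):=\frac{\rho(0)\sin(\tau-\theta)+\rho(\tau)\sin\theta}{\sin\tau}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Note that $\eta\geq0$, that $\eta''+\eta=0$, and that $\eta=\rho$ at both endpoints. Fix $\omega$ with $1<\omega<\pi/\tau$, so that $\phi(\theta)=\cos(\omega(\theta-\tau/2))$ is positive on $[0,\tau]$.

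If \eqref{eq:eta} fails, then $(\rho-\eta)/\phi$ attains a maximum $\gamma>0$ at an interior point. At that point $\rho=\eta+\gamma\phi>0$, and the function $\rho-\eta-\gamma\phi$ takes its maximum value, zero. By the second derivative test, at that point
\[
\rho''+\rho\leq(\eta''+\eta)+\gamma(\phi''+\phi)=\gamma(1-\omega^2)\phi<0,
\]
contrary to the hypothesis.
\end{IEEEproof}

\begin{theorem}[Shakouri's bound]
\label{th1}
Under Assumptions~\ref{ass1} and~\ref{ass2}, the arc that leaves $r_i$ at $t_i$ and reaches $r_{i+1}$ at $t_{i+1}$ satisfies, for all $t\in[t_i,t_{i+1}]$,
\begin{equation}
\label{eq:main}
\|r\|\leq\delta_{i+1,i}:=\sigma\sqrt{\|r_i\|^2+\|r_{i+1}\|^2},
\end{equation}
where, with $\tau=\kappa\Delta t_{i+1,i}$,
\begin{equation}
\label{eq:sigma}
\sigma=
\begin{cases}
1, & 0<\tau\leq\pi/2,\\[2pt]
\frac{\sqrt2}{2}\sec(\tau/2), & \pi/2\leq\tau<\pi.
\end{cases}
\end{equation}
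\end{theorem}
\begin{IEEEproof}
Lemmas~\ref{lem1} and~\ref{lem2} give \eqref{eq:eta} for $\rho=\|r\|$. By the Cauchy-Schwarz inequality and the identity $\sin^2(\tau-\theta)+\sin^2\theta=1-\cos\tau\cos(\tau-2\theta)$,
\begin{equation}
\label{eq:cs}
\|r\|^2\leq\frac{1-\cos\tau\cos(\tau-2\theta)}{1-\cos^2\tau}\left(\|r_i\|^2+\|r_{i+1}\|^2\right).
\end{equation}
Because $|\tau-2\theta|\leq\tau<\pi$, we have $\cos\tau\leq\cos(\tau-2\theta)\leq1$. If $\cos\tau\geq0$, the left inequality shows that the fraction in \eqref{eq:cs} is at most $1$. If $\cos\tau\leq0$, the right inequality shows that it is at most $1/(1+\cos\tau)=\frac12\sec^2(\tau/2)$.
\end{IEEEproof}

\begin{remark}
\label{rem1}
The arc in Theorem~\ref{th1} exists and is unique. Indeed, by \eqref{eq:eta}, a solution of \eqref{eq:cw} that vanishes at both endpoints vanishes identically. The linear map $(r(0),r'(0))\mapsto(r(0),r(\tau))$ of $\mathbb{R}^6$ is therefore injective, and so bijective.
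\end{remark}

\begin{remark}
\label{rem2}
For any prescribed end distances, the cross-track motion $r=[0\ \ 0\ \ \eta]^T$ solves \eqref{eq:cw} and gives equality in \eqref{eq:eta} at every instant. It also gives equality in \eqref{eq:main}: for $\tau\leq\pi/2$ take $r_{i+1}=0$ and $\theta=0$, and for $\tau\geq\pi/2$ take $r_{i+1}=r_i$ and $\theta=\tau/2$. Thus $\sigma$ cannot be lowered for any $\tau\in(0,\pi)$. No optimality is claimed for motion restricted to the orbital plane.
\end{remark}

\subsection{Multiple Impulses and Nonlinear Motion}
\label{subsec:III-B}

The pointwise bound \eqref{eq:eta} is stronger than \eqref{eq:main}. Applied arc by arc, it yields a rule for spacing the impulses.

\begin{corollary}
\label{cor1}
Under Assumption~\ref{ass1}, consider $n$ impulses with $\|r_i\|\leq\bar\rho$ for all $i\leq n$ and $0<\kappa\Delta t_{i+1,i}\leq\bar\tau<\pi$ for all $i<n$. Then, throughout $[t_1,t_n]$,
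\begin{equation}
\label{eq:multi}
\|r\|\leq\bar\rho\sec(\bar\tau/2).
\end{equation}
\end{corollary}
\begin{IEEEproof}
On each arc, \eqref{eq:eta} gives
\[
\|r\|\leq\bar\rho\,\frac{\sin(\tau-\theta)+\sin\theta}{\sin\tau}
=\bar\rho\,\frac{\cos(\theta-\tau/2)}{\cos(\tau/2)},
\]
and $\cos(\tau/2)\geq\cos(\bar\tau/2)>0$.
\end{IEEEproof}

For $\bar\tau<\pi/2$, the radius \eqref{eq:multi} is smaller than the radius $\sqrt2\,\bar\rho$ obtained in \cite{shakouri}, and it tends to $\bar\rho$ as $\bar\tau\to0$.

To change the dynamics, only Lemma~\ref{lem1} has to be replaced. In particular, neither a circular orbit nor a small separation is needed once $\kappa$ is suitably redefined.

\begin{proposition}
\label{prop1}
Let $p$ and $q$ be the inertial positions of the CS and the TS, measured from the central body. Suppose that on $[t_i,t_{i+1}]$ both follow unperturbed Keplerian arcs with $\|p\|,\|q\|\geq\alpha>0$. Redefine $\kappa=\sqrt{\mu/\alpha^3}$ and suppose that $0<\Delta t_{i+1,i}<\pi/\kappa$. Then \eqref{eq:eta} and \eqref{eq:main} hold for $r=p-q$ and $\rho=\|r\|$.
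\end{proposition}
\begin{IEEEproof}
In the scaled time \eqref{eq:scale}, $p''=-\lambda_pp$ and $q''=-\lambda_qq$, where $\lambda_p=(\alpha/\|p\|)^3\leq1$ and $\lambda_q=(\alpha/\|q\|)^3\leq1$. Expanding both sides verifies the identity
\[
-r^Tr''=\frac{\lambda_p+\lambda_q}{2}\rho^2+\frac{\lambda_p-\lambda_q}{2}\left(\|p\|^2-\|q\|^2\right),
\]
which is familiar from the theory of the $p$-Laplacian \cite{lindqvist}. The last term is nonpositive, since the larger radius has the smaller coefficient. Hence $r^Tr''\geq-\rho^2$. Wherever $\rho>0$ we have $|\rho'|\leq\|r'\|$, so
\[
\rho\rho''=\|r'\|^2-(\rho')^2+r^Tr''\geq-\rho^2.
\]
Lemma~\ref{lem2} now gives \eqref{eq:eta}, from which \eqref{eq:main} follows as in the proof of Theorem~\ref{th1}.
\end{IEEEproof}

\section{Numerical Example}
\label{sec:IV}

\subsection{Formation Keeping}

In the formation keeping example of \cite{shakouri}, the impulses are applied $1$~km from the TS, and the CS must stay between $0.9$~km and $1.1$~km from it. Take $\kappa=1.1\times10^{-3}$~rad/s, which matches the quarter period of about $1428$~s used there. Table~\ref{table:1} lists the two bounds for the three flight times of that example.

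By Corollary~\ref{cor1}, in the CW model the outer constraint holds whenever every $\Delta t_{i+1,i}$ is at most $(2/\kappa)\arccos(1/1.1)\simeq781$~s, whatever the directions of the impulse positions. The inner constraint has to be checked separately.

\begin{table}[ht]
\caption{Upper bounds on the distance for $\|r_i\|=\|r_{i+1}\|=1$ km.}
\label{table:1}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\Delta t_{i+1,i}$ (s) & $\tau$ (rad) & Theorem~\ref{th1} (km) & Corollary~\ref{cor1} (km)\\
\hline
$200$ & $0.22$ & $1.414$ & $1.006$\\
$1000$ & $1.10$ & $1.414$ & $1.173$\\
$1700$ & $1.87$ & $1.684$ & $1.684$\\
\hline
\end{tabular}
\end{table}

\subsection{Discussions}

Identity \eqref{eq:key} explains why the coupled in-plane motion leaves no trace in $\sigma$. The Coriolis and centrifugal terms come from the rotation of the axes, which does not affect distances, and they are absorbed into $\|w\|^2$. What remains is the gravity gradient, whose eigenvalues are well known to be $2\kappa^2$, $-\kappa^2$, and $-\kappa^2$ (see, e.g., \cite{condie}). In no direction does it pull the CS toward the TS more strongly than in the cross-track direction. The cross-track oscillator is therefore the worst case.

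The eigenvalue estimated in \cite{shakouri} can now be read off exactly. At any fixed $\theta$, equality holds in \eqref{eq:cs} for the cross-track motion with end distances $\sin(\tau-\theta)$ and $\sin\theta$. The fraction in \eqref{eq:cs} is thus the largest eigenvalue of the $6\times6$ matrix of the quadratic form $(r_i,r_{i+1})\mapsto\|r\|^2$.

\section{Conclusions}
\label{sec:V}

The norm bound of \cite{shakouri} for CW arcs shorter than half an orbit has been derived from one completed square, the second derivative test, and the Cauchy-Schwarz inequality. No step depends on numerical evaluation. The proof also gives a pointwise bound, attained by cross-track motion, and shows that the original constant is optimal in three dimensions. The same bounds hold for two unperturbed Keplerian arcs when the mean motion, and with it the time limit, is computed from a common lower bound on their radii.

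\begin{thebibliography}{11}

\bibitem{cw}
W.~H. Clohessy and R.~S. Wiltshire, ``Terminal guidance system for satellite rendezvous,'' \emph{J. Aerosp. Sci.}, vol.~27, no.~9, pp. 653--658, 1960.

\bibitem{frey}
G.~R. Frey, C.~D. Petersen, F.~A. Leve, I.~V. Kolmanovsky, and A.~R. Girard, ``Constrained spacecraft relative motion planning exploiting periodic natural motion trajectories and invariance,'' arXiv:1703.06313, 2017.

\bibitem{shimane}
Y.~Shimane, P.~Elango, and A.~Weiss, ``Optimization-based formation flight on libration point orbits,'' arXiv:2603.09183, 2026.

\bibitem{takubo}
Y.~Takubo and S.~D'Amico, ``Unified relative orbital element framework for eccentric formation flying,'' arXiv:2610.09379, 2026.

\bibitem{shakouri}
A.~Shakouri, ``On the impulsive formation control of spacecraft under path constraints,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, 2019, doi: 10.1109/TAES.2019.2902451. Numbering follows arXiv:1811.08375.

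\bibitem{karcher}
H.~Karcher, ``Riemannian center of mass and mollifier smoothing,'' \emph{Comm. Pure Appl. Math.}, vol.~30, no.~5, pp. 509--541, 1977.

\bibitem{rauch}
H.~E. Rauch, ``A contribution to differential geometry in the large,'' \emph{Ann. of Math.}, vol.~54, no.~1, pp. 38--55, 1951.

\bibitem{pw}
M.~H. Protter and H.~F. Weinberger, \emph{Maximum Principles in Differential Equations}. Englewood Cliffs, NJ: Prentice-Hall, 1967.

\bibitem{levin}
B.~Ya. Levin, \emph{Lectures on Entire Functions}. Providence, RI: Amer. Math. Soc., 1996.

\bibitem{lindqvist}
P.~Lindqvist, \emph{Notes on the Stationary $p$-Laplace Equation}. Cham: Springer, 2019.

\bibitem{condie}
M.~Condie, A.~Woodbury, and J.~Goppert, ``Two-impulse rendezvous planning about thrusting spacecraft on $SE_2(3)$,'' arXiv:2609.28413, 2026.

\end{thebibliography}

\end{document}
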